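\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hmu}{\mu^\natural}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Sharp recovery guarantees for balanced $k$-means clustering\\ with optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study BalLOT, the optimal transport algorithm for balanced $k$-means analyzed by Luo and Mixon, on data from $k$ unit balls whose centers are $\Delta$-separated.
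We first show that one step recovers the planted clustering whenever the initialization error is less than
\[
\sqrt{(\Delta/2)^2-\sin^2(\pi/k)}-\cos(\pi/k),
\]
and that this radius is best possible for every $k\geq2$, every $\Delta>2$ and every dimension $d\geq2$.
The same argument gives the sharp exponent of the first-step misclustering rate for sub-Gaussian mixtures.
Next, we prove multi-step guarantees in dimensions $d\geq4$.
Finally, we give an initialization, computable in time linear in the size of the data, from which BalLOT recovers the stochastic ball model for every $\Delta>2$, every $k$ and every $d$.
The previous guarantee for general noise required $k=2$ and $\Delta>2\sqrt2$.
At separation $2+\gamma$, our method needs $O(\gamma^{-2}\log k)$ points per cluster, whatever the dimension and the radial distribution of the noise.
\end{abstract}

\section{Introduction}

Many applications of clustering call for groups of equal size.
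Given points $x_1,\ldots,x_n\in\R^d$ and a divisor $k\geq2$ of $n$, put $m:=n/k$, and call an assignment $\tau\colon[n]\to[k]$ \textit{balanced} if it uses every label $m$ times.
The \textbf{balanced $k$-means problem} is
\begin{equation}
\label{eq.problem}
\text{minimize}\quad f(\tau,\mu):=\frac1n\sum_{i\in[n]}\|x_i-\mu_{\tau(i)}\|^2
\quad\text{subject to}\quad \tau\text{ balanced},\quad \mu_1,\ldots,\mu_k\in\R^d.
\end{equation}
This problem is \textsf{NP}-hard~\cite{PAM}, so algorithms for it are commonly compared by their ability to recover planted clusters.
This paper determines how accurate an initialization, and how much separation between clusters, the natural alternating method needs.

\subsection{Existing approaches}

One can relax \eqref{eq.problem} to a semidefinite program~\cite{AL}, at the price of an $n\times n$ decision variable.
A cheaper option, which goes back to constrained $k$-means~\cite{BBD}, starts from centroids $\mu^0$ and iterates
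\begin{equation}
\label{eq.ballot}
\sigma^{t+1}\in\arg\min_{\tau\text{ balanced}}f(\tau,\mu^t),
\qquad
\mu_a^{t+1}:=\frac1m\sum_{\sigma^{t+1}(i)=a}x_i.
\end{equation}
The first update amounts to finding an optimal vertex of an $n\times k$ transportation problem; we allow ties between vertices to be broken arbitrarily.
Luo and Mixon~\cite{LM} named this iteration \textbf{BalLOT} and proved recovery guarantees for it.

Suppose the planted clusters lie in unit balls whose centers are at least $\Delta$ apart.
Theorem~7 in~\cite{LM} states that $\sigma^1$ is the planted assignment if each initial centroid misses its center by less than
\begin{equation}
\label{eq.old radius}
\sqrt{(\Delta/2)^2-1}\quad\text{when }k=2,
\qquad\qquad
\Delta/2-1\quad\text{when }k>2.
\end{equation}
The second radius also works for Lloyd's algorithm, so it shows no benefit from the balance constraint, and the experiments in~\cite{LM} indicate that it is too small when $k=3$.
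From \eqref{eq.old radius}, Luo and Mixon deduce that a suitably initialized BalLOT recovers two stochastic balls when $\Delta>2\sqrt2$.
Their guarantee for general $k$ assumes that the noise variance is $O((\Delta-2)^2/(k\log k))$.

\subsection{Related work}

The stochastic ball model of Nellore and Ward~\cite{NW} has mostly been used to study convex relaxations; see~\cite{ABC,IMPV} and Table~\ref{table}.
No method works for all noise distributions when $\Delta<2$, since the balls may then overlap.
(One can go below $2$ if the dimension grows at least like $\log n$; see~\cite{FC}.)
The closest result to our separation guarantee is due to Del~Pia and Ma~\cite{DM}.
They prove that the $k$-median LP succeeds as $n\to\infty$ for every $\Delta>2$ if the noise has a radially decreasing density, and they show that it can fail without this hypothesis.
Single linkage also succeeds as $n\to\infty$ for $\Delta>2$ if the noise has connected support, but the covering argument behind this takes exponentially many samples in $d$.
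We make neither assumption, and our sample size does not depend on $d$.

For sub-Gaussian mixtures, Lu and Zhou~\cite{LZ} showed that a well-initialized Lloyd's algorithm attains the minimax misclustering rate.
Entropic relatives of BalLOT are studied in~\cite{Mena,GM}.

\begin{table}[t]
\centering
\begin{tabular}{llll}\hline
Algorithm & Separation & No.\ clusters & Reference\\\hline\hline
$k$-means SDP & $\Delta>2+O(\sqrt{k/d})$ & any & \cite{LLLSW}\\
$k$-means LP & $\Delta>1+\sqrt3$ & $k=2$ & \cite{DK}\\\hline
$k$-median LP & $\Delta>3.29$ & any & Theorem~6 in \cite{DM}\\
 & $\Delta>2+O(\sqrt{k\log d/d})$ & any & Theorem~7 in \cite{DM}\\
 & $\Delta>2$, decreasing density & any & Theorem~8 in \cite{DM}\\\hline
BalLOT & $\Delta>2\sqrt2$ & $k=2$ & Corollary~11 in \cite{LM}\\
 & $\Delta>2$ & any & Theorem~\ref{thm.init}\\\hline
\end{tabular}
\caption{Sufficient conditions for exact recovery of stochastic balls.}
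\label{table}
\end{table}

Several of our tools are borrowed.
The decomposition of misclustered points into cycles is taken from~\cite{LM}.
Where that paper keeps one term of each cycle, we estimate the whole cycle with the discrete Wirtinger inequality~\cite{FTT}; the spectrum of the cycle also appears in work on planted matchings~\cite{KN}.
Our initialization repeatedly averages nearest neighbors, which is a form of mean shift~\cite{FH,HFS} and of the concentration step in~\cite{RV}.
Tight neighborhoods are used for initialization in~\cite{JFK}, and the strategy of listing candidate centers and then pruning them appears in~\cite{DKLP}.

\subsection{Contributions and roadmap}

Section~\ref{sec.results} states our results.
In Subsection~\ref{sec.one step}, we replace \eqref{eq.old radius} by the exact radius for every $k$ (Theorem~\ref{thm.radius}), and we find the sharp exponent of the first-step misclustering rate (Theorem~\ref{thm.rate}).
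Subsection~\ref{sec.multi} gives basins for the full iteration that do not shrink as $\Delta\downarrow2$ (Theorem~\ref{thm.multi}).
Subsection~\ref{sec.init} lowers the required separation to $\Delta>2$ for all $k$ (Theorem~\ref{thm.init}), and it identifies the threshold of the diameter initialization of~\cite{LM} (Proposition~\ref{prop.diameter}).
The proofs are in Section~\ref{sec.proofs}, and Section~\ref{sec.discussion} lists some remaining questions.

\section{Main results}
\label{sec.results}

\subsection{Balanced mixture models}

\begin{definition}[data models]
Fix distinct centers $\hmu_1,\ldots,\hmu_k\in\R^d$ with minimum pairwise distance $\Delta$, and a balanced assignment $\sigma$ with \textit{planted clusters} $C_a:=\sigma^{-1}(a)$.
The data points $x_i=\hmu_{\sigma(i)}+g_i$ follow
\begin{itemize}
\item the \textit{deterministic ball model} if $\|g_i\|\leq1$ for all $i$;
\item the \textit{stochastic ball model} if, in addition, the $g_i$ are independent and each has a rotationally invariant distribution;
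\item a \textit{$\nu$-sub-Gaussian mixture} if $\PP\{\langle g_i,u\rangle>t\}\leq e^{-t^2/(2\nu^2)}$ for all $i$, all unit vectors $u$ and all $t\geq0$.
\end{itemize}
\end{definition}

Unlike~\cite{LM}, we do not require the $g_i$ to be identically distributed, although they are in all of our random counterexamples.
The stochastic ball model is $d^{-1/2}$-sub-Gaussian, since the even moments of a coordinate of a uniformly random unit vector are at most those of $N(0,1/d)$.

We write
\[
\err(\mu):=\max_{a\in[k]}\|\mu_a-\hmu_a\|,
\qquad
R_1:=\min_{\pi\in S_k}\frac{|\{i:\sigma^1(i)\neq\pi(\sigma(i))\}|}{n}.
\]
Following~\cite{LM}, \textit{one-step recovery} means $R_1=0$.
The initial centroids may be relabeled before any result below is applied.

\subsection{One-step recovery}
\label{sec.one step}

For $\Delta>2$, put
\[
\delta_k(\Delta):=\sqrt{\Big(\frac\Delta2\Big)^2-\sin^2\frac\pi k}-\cos\frac\pi k.
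\]
This is the positive root of $\delta^2+2\delta\cos(\pi/k)+1=\Delta^2/4$.

\begin{theorem}
\label{thm.radius}
Let $k\geq2$ and $\Delta>2$.
\begin{itemize}
\item[(a)] Under the deterministic ball model, $\err(\mu^0)<\delta_k(\Delta)$ implies $\sigma^1=\sigma$.
\item[(b)] For every $d\geq2$ and $\delta\in(\delta_k(\Delta),\Delta/2)$, there are a stochastic ball model in $\R^d$ and an initialization with $\err(\mu^0)=\delta$ such that $R_1$ exceeds a positive constant with probability tending to $1$ as $n\to\infty$.
\item[(c)] Fix $k\geq3$ and $\eta>0$. For every $\Delta$ close enough to $2$, there are a stochastic ball model in $\R^2$ and an initialization with $\err(\mu^0)=(1+\eta)\delta_k(\Delta)$ such that, with probability tending to $1$ as $n\to\infty$, no BalLOT iterate gives the planted clustering, and the planted clustering does not solve~\eqref{eq.problem}.
\end{itemize}
\end{theorem}

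For $k=2$, part~(a) agrees with \eqref{eq.old radius}, and part~(b) confirms the sharpness observed numerically in~\cite{LM}.
For every $k>2$ and $\Delta>2$, the new radius is strictly larger than $\Delta/2-1$.
The ratio tends to $1/\cos(\pi/k)$ as $\Delta\downarrow2$, which is $2$ for three clusters.
Part~(c) says that in the plane, further iterations do not enlarge the worst-case radius to first order in $\Delta-2$.

The same geometry controls partial recovery.
For $0\leq\delta<\Delta/2$, define
\begin{equation}
\label{eq.rho}
\rho:=\sqrt{\Big(\frac\Delta2\Big)^2-\delta^2\sin^2\frac\pi k}-\delta\cos\frac\pi k,
\qquad\text{so that}\qquad
\rho^2+2\rho\delta\cos\frac\pi k+\delta^2=\frac{\Delta^2}4.
\end{equation}
Then $\rho\geq\Delta/2-\delta>0$, and $\rho$ is strictly decreasing in $\delta$.
When $\Delta>2$, it equals $1$ at $\delta=\delta_k(\Delta)$.

\begin{theorem}
\label{thm.rate}
Let $k\geq2$ and $0\leq\delta<\Delta/2$.
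\begin{itemize}
\item[(a)] For a $\nu$-sub-Gaussian mixture and a fixed initialization with $\err(\mu^0)\leq\delta$,
\[
\E\,\frac{|\{i:\sigma^1(i)\neq\sigma(i)\}|}{n}\leq(k-1)\exp\Big(1-\frac{\rho^2}{2\nu^2}\Big).
\]
\item[(b)] For every $d\geq2$, there are centers with separation $\Delta$ and an initialization with $\err(\mu^0)=\delta$ for which independent $N(0,\nu^2I)$ noise gives $R_1\geq\PP\{N(0,\nu^2)>\rho\}-o_{\PP}(1)$ as $n\to\infty$.
\end{itemize}
\end{theorem}

For fixed $k$, both bounds have the form $\exp(-(1+o(1))\rho^2/(2\nu^2))$ as $\rho/\nu\to\infty$.
At $\delta=0$, the exponent is the minimax exponent $\Delta^2/(8\nu^2)$ of~\cite{LZ}.
Theorem~\ref{thm.rate} makes the qualitative Theorem~9 of~\cite{LM} explicit, and it supplies a sub-Gaussian guarantee of the kind requested there.
Subsections~\ref{sec.upper} and~\ref{sec.lower} prove Theorems~\ref{thm.radius} and~\ref{thm.rate}.

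\subsection{Multi-step recovery}
\label{sec.multi}

In the next two theorems, we fix $\eps\in(0,1)$ and $\gamma\in(0,1]$ with $\Delta\geq2+\gamma$, and we put
\[
L:=\lceil\log_2(2/\gamma)\rceil.
\]
The behavior in Theorem~\ref{thm.radius}(c) disappears from dimension four on.

\begin{theorem}
\label{thm.multi}
There are universal constants $c,K>0$ such that the following hold under the stochastic ball model with $d\geq4$ and $m\geq K\gamma^{-2}\log(k/\eps)$.
\begin{itemize}
\item[(a)] With probability at least $1-\eps$, every initialization with $\err(\mu^0)\leq c\,k^{-2/(d-3)}$ gives $\sigma^t=\sigma$ for all $t\geq L$.
\item[(b)] Let $\eta\in(0,1)$ and $d\geq K\eta^{-2}\log(k/(\eta\eps))$. For each fixed initialization with $\err(\mu^0)\leq(1-\eta)\Delta/2$, with probability at least $1-2\eps$, we have $\sigma^t=\sigma$ for all $t\geq L+1$.
\end{itemize}
\end{theorem}

The radius $\Delta/2$ in~(b) cannot be increased, since at that distance two initial centroids may coincide.
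The proof is in Subsection~\ref{sec.proof multi}.

\subsection{Initialization schemes}
\label{sec.init}

In view of Theorem~\ref{thm.radius}(c), we look for an initialization that locates every center to within $O(\gamma)$.
We write $\bar x_P$ for the centroid of $\{x_i\}_{i\in P}$.

\begin{definition}[shift-and-test initialization]
\label{def.init}
If $d=1$, return any $k$ distinct points.
Otherwise, put
\[
\beta:=\gamma/400,\qquad h:=\lceil(1-\beta)m/2\rceil,\qquad r_1:=1+\gamma/4,\qquad r_2:=1+\gamma/2.
\]
Split $[n]=A\sqcup B$ by independent fair coin flips.
For $y\in\R^d$, let $\Psi(y)$ be the centroid of the $h$ points indexed by $A$ that are nearest to $y$, with ties broken by index.
Run $T$ independent trials of the following steps.
\begin{itemize}
\item[1.] Draw $i\in A$, $r\in[0,2]$ and $\theta\in\mathbb S^{d-1}$ uniformly and independently, and put $y^0:=x_i+r\theta$.
\item[2.] Compute $y^{t+1}:=\Psi(y^t)$ for $0\leq t<L$, and put $y:=y^L$.
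\item[3.] Let $V:=\{j\in B:\|x_j-y\|\leq r_2\}$. \textit{Accept} $y$ if
\[
|V|\geq h,\qquad \max_{j\in V}\|x_j-y\|\leq r_1,\qquad\|\bar x_V-y\|\leq\gamma/4.
\]
\end{itemize}
Keep an accepted point if its distance from every previously kept point exceeds $1$.
Return the kept points as $\mu^0$.
(The scheme fails if $|A|<h$ or if the number of kept points is not $k$.)
\end{definition}

\begin{theorem}
\label{thm.init}
There are universal constants $K_1,K_2$ with the following property.
Consider any stochastic ball model with $k\geq2$, $d\geq1$, $\Delta\geq2+\gamma$ and
\[
m\geq K_2\gamma^{-2}\log(k/\eps).
\]
With probability at least $1-\eps$, the shift-and-test initialization with $T:=\lceil K_1k\gamma^{-3}\log(k/\eps)\rceil$ gives one-step recovery, and all later BalLOT iterates retain the planted clustering.
The initialization uses $O(nkd\,\gamma^{-3}\log(2/\gamma)\log(k/\eps))$ arithmetic operations.
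\end{theorem}

For fixed $\Delta>2$, this is the cost of forming $O(\log(k/\eps))$ BalLOT cost matrices, although the constants that our proof provides are very large.
Taking $\eps=ke^{-\gamma^2m/K_2}$ for large $m$ gives an exponentially small failure probability, as in Corollary~11 of~\cite{LM}.
No tightness theorem for a relaxation of \eqref{eq.problem} can cover the same range of models, because by Theorem~\ref{thm.radius}(c), the planted clustering need not be optimal.

The factor $\gamma^{-2}$ in the sample size is necessary for BalLOT to retain the planted clustering, however it is initialized.

\begin{proposition}
\label{prop.samples}
Let $k=3$ and $d=2$, let the centers form an equilateral triangle of side $2+\gamma$, and let the noise be uniform on the unit circle.
If $m\to\infty$ and $\gamma=\gamma(m)\geq0$ satisfies $\gamma^2m\to0$, then with probability tending to $1$, the planted assignment is not optimal for its own centroids.
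\end{proposition}

In that event, BalLOT leaves the planted clustering with a strictly smaller objective value, and so it never returns.

Lastly, for $k=2$, the \textit{diameter initialization} takes two data points at maximum distance.
Luo and Mixon left open whether their condition $\Delta>2\sqrt2$ for this scheme is sharp.
It is not.

\begin{proposition}
\label{prop.diameter}
Consider the deterministic ball model with $k=2$ and $\bar x_{C_a}=\hmu_a$ for both $a$.
The diameter initialization gives one-step recovery if $\Delta>1+\sqrt3$, and it can fail to do so for every $\Delta\in(2,1+\sqrt3)$.
\end{proposition}

These three results are proved in Subsections~\ref{sec.proof init} and~\ref{sec.proof props}.

\section{Proofs}
\label{sec.proofs}

\subsection{Proofs of Theorems~\ref{thm.radius}(a) and~\ref{thm.rate}(a)}
\label{sec.upper}

Both results come from one inequality for closed polygons.

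\begin{lemma}
\label{lem.cycle}
Let $\ell\geq2$, and let $z_j,v_j,e_j\in\R^d$ be indexed by $j\in\mathbb Z/\ell\mathbb Z$.
Write $\|v\|^2:=\sum_j\|v_j\|^2$, and define $\|e\|$ likewise. Then
\[
\sum_j\big\langle z_j+v_j,\,(z_j+e_j)-(z_{j+1}+e_{j+1})\big\rangle
\geq\frac14\sum_j\|z_{j+1}-z_j\|^2-\|v\|^2-\|e\|^2-2\cos\Big(\frac\pi\ell\Big)\|v\|\|e\|.
\]
\end{lemma}

\begin{proof}
Subtracting the mean from the $e_j$ does not change the left-hand side and does not increase $\|e\|$.
Since $\cos(\pi/\ell)\geq0$, we may therefore assume $\sum_je_j=0$.
Put $w_j:=z_{j+1}-z_j$.
Summation by parts gives
\begin{equation}
\label{eq.parts}
\sum_j\langle z_j,z_j-z_{j+1}\rangle=\frac12\sum_j\|w_j\|^2,
\qquad
\sum_j\langle z_j,e_j-e_{j+1}\rangle=\sum_j\langle w_j,e_{j+1}\rangle.
\end{equation}
Hence the left-hand side equals
\begin{align*}
&\sum_j\Big(\tfrac12\|w_j\|^2+\langle w_j,e_{j+1}-v_j\rangle+\langle v_j,e_j-e_{j+1}\rangle\Big)\\
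&\qquad=\sum_j\Big(\tfrac14\|w_j\|^2+\big\|\tfrac12w_j+e_{j+1}-v_j\big\|^2-\|v_j\|^2-\|e_{j+1}\|^2+\langle v_j,e_j+e_{j+1}\rangle\Big).
\end{align*}
The map $(e_j)_j\mapsto(e_j+e_{j+1})_j$ multiplies the $q$th discrete Fourier coefficient by a number of modulus $2|\cos(\pi q/\ell)|$.
The coefficient with $q=0$ vanishes, so Parseval's identity gives the discrete Wirtinger inequality in the form
\[
\sum_j\|e_j+e_{j+1}\|^2\leq4\cos^2(\pi/\ell)\,\|e\|^2.
\]
To finish, discard the terms $\|\frac12w_j+e_{j+1}-v_j\|^2$ and apply Cauchy--Schwarz to $\sum_j\langle v_j,e_j+e_{j+1}\rangle$.
\end{proof}

If $\err(\mu^0)<\Delta/2$, then the initial centroids are distinct, and we may define
\[
u_{ab}:=\frac{\mu^0_b-\mu^0_a}{\|\mu^0_b-\mu^0_a\|},
\qquad
\xi_i:=\max_{b\neq\sigma(i)}\langle g_i,u_{\sigma(i)b}\rangle_+,
\qquad
M:=\{i:\sigma^1(i)\neq\sigma(i)\},
\]
where $t_+:=\max\{t,0\}$.

\begin{lemma}
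\label{lem.average}
For arbitrary noise vectors, $\err(\mu^0)\leq\delta<\Delta/2$ implies $\sum_{i\in M}\xi_i^2\geq\rho^2|M|$.
\end{lemma}

\begin{proof}
For each $i\in M$, draw an arc from $\sigma(i)$ to $\sigma^1(i)$.
The two assignments have the same cluster sizes, so in-degrees equal out-degrees, and the arcs can be partitioned into simple cycles.
It suffices to prove the inequality for the points of one cycle.

Let the cycle have length $\ell\in\{2,\ldots,k\}$, and let its $j$th arc go from $a_j$ to $a_{j+1}$ and belong to the point $p_j$.
Returning every $p_j$ to its planted label preserves balance, so it cannot lower the cost.
After expanding the squares, this says that
\begin{equation}
\label{eq.monotone}
\sum_j\langle x_{p_j},\mu^0_{a_j}-\mu^0_{a_{j+1}}\rangle\leq0.
\end{equation}
Put $v_j:=\xi_{p_j}u_{a_ja_{j+1}}$.
Since $\langle g_{p_j},u_{a_ja_{j+1}}\rangle\leq\xi_{p_j}$, replacing $x_{p_j}$ by $\hmu_{a_j}+v_j$ does not increase the sum in \eqref{eq.monotone}.
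Apply Lemma~\ref{lem.cycle} with $z_j:=\hmu_{a_j}$ and $e_j:=\mu^0_{a_j}-\hmu_{a_j}$, and divide by $\ell$.
With $\xi:=(\ell^{-1}\sum_j\xi_{p_j}^2)^{1/2}$, we obtain
\[
\frac{\Delta^2}4\leq\xi^2+\delta^2+2\xi\delta\cos\frac\pi\ell\leq\xi^2+\delta^2+2\xi\delta\cos\frac\pi k.
\]
Comparing with \eqref{eq.rho} gives $\xi\geq\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.radius}(a)]
Take $\delta:=\err(\mu^0)<\delta_k(\Delta)<\Delta/2$.
Then $\xi_i\leq1<\rho$ for all $i$, so Lemma~\ref{lem.average} forces $M=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.rate}(a)]
We may assume $t:=\rho^2-2\nu^2>0$, since the bound is otherwise at least $1$.
Lemma~\ref{lem.average} gives
\[
2\nu^2|M|\leq\sum_{i\in M}(\xi_i^2-t)\leq\sum_{i\in[n]}(\xi_i^2-t)_+.
\]
The vectors $u_{ab}$ are deterministic, so a union bound yields
\[
\E(\xi_i^2-t)_+=\int_t^\infty\PP\{\xi_i^2>s\}\,ds\leq2\nu^2(k-1)e^{-t/(2\nu^2)}.
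\]
Combining the two displays proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm.radius}(b), \ref{thm.radius}(c) and~\ref{thm.rate}(b)}
\label{sec.lower}

In the extremal example, the centers form a regular polygon, and the initialization is a rotated and shrunken copy of it.

\begin{lemma}
\label{lem.polygon}
Let $d\geq2$ and $0\leq\delta<\Delta/2$.
Let the $g_i$ be independent copies of a vector $g$ that is either uniform on the unit sphere or distributed as $N(0,\nu^2I)$, and let $G$ be a coordinate of $g$.
There are centers with separation $\Delta$ and an initialization with $\err(\mu^0)=\delta$ such that, as $n\to\infty$,
\[
R_1\geq\PP\{G>\rho\}-o_{\PP}(1),
\qquad
f(\sigma^1,\mu^0)\leq\E\|g\|^2+\delta^2-4\rho\,\E(G-\rho)_++o_{\PP}(1).
\]
\end{lemma}

\begin{proof}
Identify a coordinate plane with $\mathbb C$.
Put $\alpha:=\pi/k$, $R:=\Delta/(2\sin\alpha)$ and $\phi:=\arcsin(\delta/R)\in[0,\alpha)$, and take
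\[
\hmu_a:=Re^{2\alpha a\mathrm i},\qquad\mu^0_a:=\cos\phi\cdot e^{-\phi\mathrm i}\,\hmu_a.
\]
The centers have separation $\Delta$, and $\|\mu^0_a-\hmu_a\|=R\sin\phi=\delta$.
The point $\hmu_a$ is interior to the Voronoi cell of $\mu^0_a$, and its distance from the hyperplane bisecting $\mu^0_a$ and $\mu^0_{a+1}$ is
\[
R\sin(\alpha-\phi)=\tfrac\Delta2\cos\phi-\delta\cos\alpha=\rho.
\]
Also, $\|\mu^0_{a+1}-\mu^0_a\|=\Delta\cos\phi\geq2\rho$.
For $x=\hmu_a+g$, we thus have
\begin{equation}
\label{eq.gain}
\|x-\mu^0_a\|^2-\|x-\mu^0_{a+1}\|^2=2\Delta\cos\phi\cdot\big(\langle g,u_{a,a+1}\rangle-\rho\big).
\end{equation}

Let $\tau$ send each point to its nearest initial centroid, which is almost surely unique.
By the $k$-fold symmetry and the law of large numbers, $\tau$ uses each label $m+o_{\PP}(n)$ times, so it can be balanced by relabeling $o_{\PP}(n)$ points.
Relabeling $x_i$ changes its cost by at most $4R\|x_i\|$, and so Cauchy--Schwarz gives
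\begin{equation}
\label{eq.near voronoi}
f(\sigma^1,\mu^0)\leq f(\tau,\mu^0)+o_{\PP}(1).
\end{equation}
Since $\E\|x-\mu_a^0\|^2=\E\|g\|^2+\delta^2$, the second claim follows from \eqref{eq.gain}, \eqref{eq.near voronoi} and the law of large numbers.

Define the margin of a point to be the gap between its two smallest squared distances to initial centroids.
For fixed $t>0$, \eqref{eq.near voronoi} shows that $\sigma^1$ and $\tau$ differ at only $o_{\PP}(n)$ points of margin at least $t$.
The limiting fraction of points with margin below $t$ tends to $0$ with $t$, so $\sigma^1$ and $\tau$ differ at $o_{\PP}(n)$ points in total.
For $i\in C_a$, \eqref{eq.gain} gives $\PP\{\tau(i)\neq a\}\geq\PP\{G>\rho\}$.
For $b\neq a$, the cell of $\mu^0_b$ lies in a half-space that misses $\hmu_a$, so $\PP\{\tau(i)\neq b\}\geq\frac12\geq\PP\{G>\rho\}$.
Applying the law of large numbers for each permutation of the labels proves the first claim.
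\end{proof}

Theorem~\ref{thm.rate}(b) is the Gaussian case of the lemma.
Theorem~\ref{thm.radius}(b) is the spherical case, since $\delta>\delta_k(\Delta)$ gives $\rho<1$.

\begin{proof}[Proof of Theorem~\ref{thm.radius}(c)]
Use Lemma~\ref{lem.polygon} with $d=2$, uniform noise on the circle, and $\delta:=(1+\eta)\delta_k$, where $\delta_k:=\delta_k(\Delta)$.
As $\Delta\downarrow2$, we have $\delta_k\to0$ and $\rho\to1$.
Comparing the formula for $\rho$ at $\delta$ and at $\delta_k$ gives $1-\rho\geq\eta\delta_k\cos(\pi/k)$, which is positive because $k\geq3$.
Since $\cos\psi\geq1-\psi^2/2$,
\[
\E(G-\rho)_+\geq\frac{1-\rho}2\cdot\PP\Big\{G\geq\frac{1+\rho}2\Big\}\geq\frac{(1-\rho)^{3/2}}{2\pi}.
\]
Thus $4\rho\,\E(G-\rho)_+$ is at least of order $\delta_k^{3/2}$, and it exceeds $\delta^2$ once $\Delta$ is close enough to $2$.
For such $\Delta$, with probability tending to $1$, the value $f(\sigma^1,\mu^0)$ is below a constant less than $1$.
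On the other hand, $\min_\mu f(\sigma,\mu)\to1$ in probability.
Both conclusions follow, since the updates \eqref{eq.ballot} never increase $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.multi}}
\label{sec.proof multi}

We will use three standard estimates.
If $Z$ is a sum of independent indicators with $\E Z\leq\lambda$, then Chernoff's inequality gives
\begin{equation}
\label{eq.chernoff}
\PP\{Z\geq2\lambda\}\leq e^{-\lambda/3}.
\end{equation}
If $\bar g$ is the average of $N\geq4/t^2$ independent mean-zero vectors in the unit ball, then $\E\|\bar g\|\leq N^{-1/2}\leq t/2$, and the bounded differences inequality gives
\begin{equation}
\label{eq.mean}
\PP\{\|\bar g\|>t\}\leq e^{-Nt^2/8}.
\end{equation}
Finally, for $d\geq2$, a spherical cap of angular radius $\psi\leq\pi/2$ has normalized measure at most
\begin{equation}
\label{eq.cap}
\tfrac12\sin^{d-1}\psi.
\end{equation}
Indeed, $\int_0^\psi\sin^{d-2}t\,dt=\sin^{d-1}\psi\int_0^1v^{d-2}(1-v^2\sin^2\psi)^{-1/2}dv$, and the last integral is largest at $\psi=\pi/2$.

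Next, we count the points that come close to a center other than their own:
\[
N_a(t):=|\{i\notin C_a:\|x_i-\hmu_a\|\leq1+t\}|,
\qquad
N(t):=\Big|\Big\{i:\min_{a\neq\sigma(i)}\|x_i-\hmu_a\|\leq1+t\Big\}\Big|.
\]
In every dimension, these counts vanish for $t<\gamma$.

\begin{lemma}
\label{lem.count}
Let $d\geq4$ and $t_0:=10^{-11}$.
With probability at least $1-2(k+1)e^{-\gamma m/1800}$,
\[
N_a(t)\leq\frac{tm}{150}\quad\forall\,a\in[k],\ t\in[0,t_0],
\qquad
N(t)\leq\frac{tm}{150}\quad\forall\,t\in[0,t_0k^{-2/(d-3)}].
\]
\end{lemma}

\begin{proof}
Let $0<t<1$.
Only clusters centered within distance $3$ of $\hmu_a$ contribute to $N_a(t)$, and a volume comparison shows that there are at most $4^d$ of these.
If $i\in C_b$ contributes, then the component of $g_i$ along $\hmu_a-\hmu_b$ is at least $1-t$.
The direction of $g_i$ then lies in a cap with $\sin^2\psi\leq2t$.
By \eqref{eq.cap},
\[
\E N_a(t)\leq m\cdot4^d\cdot\tfrac12(2t)^{(d-1)/2}=64\,tm\,(32t)^{(d-3)/2},
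\]
and $\E N(t)$ is at most $k$ times this bound.
Since $64(64t_0)^{1/2}\leq1/600$, we get $\E N_a(t)\leq tm/600$ for $t\leq2t_0$, and $\E N(t)\leq tm/600$ for $t\leq2t_0k^{-2/(d-3)}$.

Apply \eqref{eq.chernoff} at each $t=2^j\gamma$, $j\geq0$, in these doubled ranges.
At all such $t$, the corresponding counts are at most $tm/300$, except with probability at most
\[
\min\Big\{1,\ (k+1)\sum_{j\geq0}e^{-2^j\gamma m/1800}\Big\}\leq2(k+1)e^{-\gamma m/1800}.
\]
For any other $t\geq\gamma$, round up to the next number of the form $2^j\gamma$ and use monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.multi}]
For large $K$, with probability at least $1-\eps$, the conclusion of Lemma~\ref{lem.count} holds and, by \eqref{eq.mean}, $\|\bar x_{C_a}-\hmu_a\|\leq\gamma/8$ for all $a$.
We work on this event.
If $\err(\mu^t)<\gamma/2$, then Theorem~\ref{thm.radius}(a) gives $\sigma^{t+1}=\sigma$, and so $\err(\mu^{t+1})\leq\gamma/8$.
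All later assignments are then planted.

Consider one step, from centroids $\mu$ with $s:=\err(\mu)$ to an assignment $\tau$ with centroids $\mu^+$.
Let $M:=\{i:\tau(i)\neq\sigma(i)\}$, and put $D_i:=\|x_i-\hmu_{\tau(i)}\|\geq1$ for $i\in M$.
Since $\tau$ costs no more than $\sigma$, we have $\sum_{i\in M}\|x_i-\mu_{\tau(i)}\|^2\leq(1+s)^2|M|$.
The Cauchy--Schwarz and triangle inequalities then give
\[
\sum_{i\in M}D_i\leq(1+2s)|M|.
\]
In particular, at least half of the $D_i$ are at most $1+4s$, so $|M|\leq2N(4s)$.
Next,
\[
m(\mu^+_a-\bar x_{C_a})=\sum_{i\in M,\ \tau(i)=a}(x_i-\hmu_a)-\sum_{i\in M,\ \sigma(i)=a}(x_i-\hmu_a).
\]
The two index sets are disjoint, and the term indexed by $i$ has norm at most $D_i$. Therefore,
\begin{equation}
\label{eq.recursion}
\err(\mu^+)\leq\frac\gamma8+(1+2s)\frac{|M|}m.
\end{equation}

For (a), take $c:=t_0/4$ and $s_0:=ck^{-2/(d-3)}$.
If $\gamma/2\leq s\leq s_0$, then \eqref{eq.recursion} and Lemma~\ref{lem.count} give $\err(\mu^+)\leq s/4+16s/150\leq s/2$.
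Since $2^{-(L-1)}s_0<\gamma/2$, the error drops below $\gamma/2$ within $L-1$ steps.

For (b), take $\delta:=(1-\eta)\Delta/2$, so that $\rho\geq\eta\Delta/2\geq\eta$.
If $\rho>1$, then $\sigma^1=\sigma$ by Theorem~\ref{thm.radius}(a), so $\err(\mu^1)\leq\gamma/8$ and we are done.
Otherwise, $\delta\leq\Delta/2\leq1/\eta$.
Theorem~\ref{thm.rate}(a) with $\nu^2=1/d$, Markov's inequality and \eqref{eq.recursion} show that, outside a further event of probability at most $\eps$,
\[
\err(\mu^1)\leq\frac\gamma8+\frac{3k^2}{\eta\eps}\,e^{1-d\eta^2/2}\leq\frac\gamma8+\frac{s_0}2\leq\max\Big\{\frac\gamma4,s_0\Big\}.
\]
The middle inequality holds for large $K$ because $s_0\geq ck^{-2}$.
The preceding argument now applies from $\mu^1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.init}}
\label{sec.proof init}

With linear-time selection, one evaluation of $\Psi$ takes $O(nd)$ operations, so the total cost is $O(TLnd)$, as claimed.
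When $d=1$, an optimal balanced assignment to distinct centroids is monotone.
The planted clusters occupy disjoint intervals, so every step recovers them.

Now assume $d\geq2$.
We show that each trial finds any given center with probability at least of order $\gamma^3/k$ (Lemma~\ref{lem.find}), and that the test rejects points far from all centers (Lemma~\ref{lem.test}).
In high dimensions, the first claim uses a bound on spherical codes.

\begin{fact}[Kabatiansky--Levenshtein \cite{KL}; see also Section~2 of~\cite{CZ}]
\label{fact.KL}
For fixed $\psi\in(0,\pi/3]$, every subset of $\mathbb S^{d-1}$ with pairwise angles at least $\psi$ has at most $(\sin\frac\psi2)^{-d}\,2^{-0.599d+o(d)}$ elements as $d\to\infty$.
\end{fact}

Put $\zeta:=t_0/600$ and
\[
Z_i:=|\{j\in C_{\sigma(i)}:\|x_j-x_i\|>1.46\}|+|\{j\notin C_{\sigma(i)}:\|x_j-x_i\|\leq1.5\}|.
\]

\begin{lemma}
\label{lem.neighbors}
There is a universal $d_0\geq4$ such that $\E Z_i\leq\zeta m$ for all $i$ whenever $d\geq d_0$.
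\end{lemma}

\begin{proof}
For $j\neq i$ in the same cluster, $\|x_j-x_i\|>1.46$ implies $\langle g_i,g_j\rangle<-0.06$.
Since $\E\langle g_i,g_j\rangle^2\leq1/d$, the first term of $Z_i$ has mean $O(m/d)$.

Suppose instead that $w:=\hmu_{\sigma(j)}-\hmu_{\sigma(i)}$ has norm $D\geq2$.
The event $\|x_j-x_i\|\leq1.5$ requires $D\leq3.5$.
It also requires the rotationally invariant vector $g_i-g_j$ to be nonzero and to make an angle of at most $\arcsin(1.5/D)$ with $w$.
By \eqref{eq.cap}, its probability is at most $(1.5/D)^{d-1}$.

To count the centers within a fixed distance $D'\geq2$ of $\hmu_{\sigma(i)}$, we lift them vertically, as in~\cite{KL}, to the hemisphere of radius $D'$ about that point in $\R^{d+1}$.
Their distances remain at least $2$, so their angles are at least $2\arcsin(1/D')$.
By Fact~\ref{fact.KL}, there are at most $(D')^d\,2^{-0.599d+o(d)}$ of them.
Cover $[2,3.5]$ by a fixed finite family of intervals $[D,1.005D]$ with $D\geq2$.
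Summing over this family, the second term of $Z_i$ has mean at most
\[
m\cdot(1.5\cdot1.005\cdot2^{-0.599})^d\cdot2^{o(d)},
\]
where the $o(d)$ term does not depend on the model.
The factor multiplying $m$ tends to $0$, because $1.5075<1.51<2^{0.599}$.
\end{proof}

We now collect the events on which the initialization succeeds.
Put $A_a:=A\cap C_a$ and $B_a:=B\cap C_a$.
By Hoeffding's inequality, except with probability at most $2ke^{-\beta^2m/2}$,
\begin{equation}
\label{eq.split}
m/3\leq h\leq|A_a|,|B_a|\leq(1+\beta)m/2\qquad\forall\,a\in[k].
\end{equation}
The split is independent of the data, and from now on we condition on one that satisfies \eqref{eq.split}.
Let $\mathcal E$ be the event that
\begin{itemize}
\item[(i)] $\bar x_{A_a}$ and $\bar x_{B_a}$ are within $\beta$ of $\hmu_a$ for all $a$;
\item[(ii)] if $d\geq4$, the conclusion of Lemma~\ref{lem.count} holds;
\item[(iii)] if $d\geq d_0$, then for each $a$, at least half of the indices $i\in A_a$ have $Z_i\leq8\zeta m$.
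\end{itemize}
To estimate the probability of (iii), call $i$ typical if $\E[Z_i\mid g_i]\leq4\zeta m$.
This event depends only on $g_i$, and it has probability at least $3/4$ by Lemma~\ref{lem.neighbors}.
By Hoeffding's inequality, at least half of $A_a$ is typical, except with probability at most $e^{-m/24}$.
Given $g_i$, the variable $Z_i$ is a sum of independent indicators, so \eqref{eq.chernoff} gives $\PP\{i\text{ is typical and }Z_i>8\zeta m\}\leq e^{-4\zeta m/3}$.
Together with \eqref{eq.mean} and Lemma~\ref{lem.count}, this shows that for large $K_2$,
\begin{equation}
\label{eq.bad event}
\PP(\mathcal E^c)\leq2ke^{-\beta^2m/24}+2(k+1)e^{-\gamma m/1800}+ke^{-m/24}+km\,e^{-4\zeta m/3}.
\end{equation}

\begin{lemma}
\label{lem.centroid}
Assume (i). Let $(H,Q)$ be either $(A,A_a)$ or $(B,B_a)$.
Suppose that $P\subseteq H$ has $|P|\geq h$, and that the points indexed by $P\cup Q$ have diameter at most $6$. Then
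\[
\|\bar x_P-\hmu_a\|\leq\frac\gamma{30}+\frac{18\,|P\setminus C_a|}m.
\]
\end{lemma}

\begin{proof}
Put $J:=|P\setminus C_a|$.
By \eqref{eq.split}, the total variation distance between the uniform distributions on $P$ and $Q$ is
\[
1-\frac{|P|-J}{\max\{|P|,|Q|\}}\leq\Big(1-\frac{1-\beta}{1+\beta}\Big)+\frac Jh\leq2\beta+\frac{3J}m.
\]
Hence $\|\bar x_P-\bar x_Q\|\leq12\beta+18J/m$.
Now use (i) and $13\beta\leq\gamma/30$.
\end{proof}

\begin{lemma}
\label{lem.find}
There is a universal $c_1>0$ such that, for any data in $\mathcal E$ and any $a\in[k]$, a trial accepts a point within $\gamma/8$ of $\hmu_a$ with probability at least $c_1\gamma^3/k$.
\end{lemma}

\begin{proof}
First, every $y$ within $\gamma/8$ of $\hmu_a$ passes the test.
Indeed, the points of $C_a$ are within $1+\gamma/8\leq r_1$ of $y$, and all other points are at distance at least $1+7\gamma/8>r_2$.
Thus $V=B_a$, and $\|\bar x_V-y\|\leq\beta+\gamma/8\leq\gamma/4$.

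Next, suppose $s:=\|y-\hmu_a\|\leq2$, and let $P(y)$ index the $h$ points averaged by $\Psi(y)$.
The ball of radius $1+s$ about $y$ contains the points of $A_a$.
Since $|A_a|\geq h$, it also contains those of $P(y)$.
Lemma~\ref{lem.centroid} and the triangle inequality then give
\begin{equation}
\label{eq.shift}
\|\Psi(y)-\hmu_a\|\leq\frac\gamma{30}+\frac{18\,|P(y)\setminus C_a|}m,
\qquad
|P(y)\setminus C_a|\leq N_a(2s).
\end{equation}
Put $s_*:=\gamma/8$ if $d\leq3$, and $s_*:=\max\{\gamma/8,t_0/2\}$ if $d\geq4$.
If $s\leq s_*$, then either $2s<\gamma$ or (ii) applies, and in both cases $N_a(2s)\leq2sm/150$. Hence
\[
\|\Psi(y)-\hmu_a\|\leq\gamma/30+s/4\leq\max\{\gamma/8,s/2\}.
\]
Since $2^{-(L-1)}s_*\leq\gamma/8$, the trial succeeds whenever $y^0$ or $y^1$ is within $s_*$ of $\hmu_a$.

By \eqref{eq.split}, the trial draws $i\in A_a$ with probability at least $1/(2k)$. We condition on this.

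Suppose $d<d_0$, and let $\omega_d$ be the volume of the unit ball.
The vector $r\theta$ has density $(2d\omega_d\|z\|^{d-1})^{-1}\geq(d2^d\omega_d)^{-1}$ on $\{\|z\|\leq2\}$.
The ball of radius $2$ about $x_i$ contains the ball of radius $s_*$ about $\hmu_a$, so $y^0$ lands in the latter with probability at least $s_*^d/(d2^d)$.
This is at least $(\gamma/8)^3/24$ when $d\leq3$, and at least a positive universal constant when $4\leq d<d_0$.

Suppose $d\geq d_0$.
By (iii), with probability at least $1/200$ we have both $Z_i\leq8\zeta m$ and $r\leq0.02$.
In that case, the ball of radius $1.48$ about $y^0$ misses at most $Z_i$ points of $C_a$ and contains at most $Z_i$ other points.
Either this ball contains all points of $P(y^0)$, or $P(y^0)$ includes every point of $A$ in the ball, and hence at least $h-Z_i$ points of $A_a$.
In both cases, $|P(y^0)\setminus C_a|\leq Z_i$.
Since $\|y^0-\hmu_a\|\leq1.02$, the first part of \eqref{eq.shift} gives
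\[
\|y^1-\hmu_a\|\leq\gamma/30+144\zeta\leq\gamma/16+t_0/4\leq s_*.\qedhere
\]
\end{proof}

The next lemma rests on a simple observation.
A wrong candidate can only pass the test by drawing on points from clusters other than the nearest one, and each such point has a definite chance of landing between the radii $r_1$ and $r_2$.

\begin{lemma}
\label{lem.test}
Fix $y\in\R^d$ at distance at least $\gamma/2$ from every center.
There is an event $\mathcal F_y$, determined by $\{g_j\}_{j\in B}$ and of probability at most $e^{-\gamma m/800}$, that occurs whenever (i) holds and $y$ passes the test.
\end{lemma}

\begin{proof}
Let $\hmu_a$ be a center nearest to $y$, and put $s:=\min\{1,\|y-\hmu_a\|\}\geq\gamma/2$.
With $V$ as in the test, let $\mathcal F_y$ be the event that $|V\setminus C_a|\geq sm/50$ and all points indexed by $V\setminus C_a$ lie within $r_1$ of $y$.

Suppose (i) holds and $y$ passes.
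If $V$ misses $C_a$, then $|V\setminus C_a|\geq h\geq m/3$.
Otherwise, the points indexed by $V\cup B_a$ have diameter at most $2r_1+2\leq6$, and Lemma~\ref{lem.centroid} gives
\[
s\leq\frac\gamma4+\frac\gamma{30}+\frac{18\,|V\setminus C_a|}m\leq\frac{17s}{30}+\frac{18\,|V\setminus C_a|}m.
\]
In both cases, $|V\setminus C_a|\geq sm/50$, so $\mathcal F_y$ occurs.

To bound $\PP(\mathcal F_y)$, we claim that every $j\notin C_a$ satisfies
\begin{equation}
\label{eq.ratio}
\PP\{\|x_j-y\|\leq r_1\}\leq e^{-\gamma/(16s)}\,\PP\{\|x_j-y\|\leq r_2\}.
\end{equation}
The distance $D:=\|y-\hmu_{\sigma(j)}\|$ satisfies $D\geq\Delta/2\geq r_2$ and $D\geq2-s$.
Condition on $\|g_j\|=\lambda$, and put $q:=D-\lambda\geq1-s\geq0$.
If $q\geq r_1$, then the left-hand side of \eqref{eq.ratio} is zero.
Otherwise $\lambda>0$, and
\[
\|x_j-y\|^2=q^2+4D\lambda W^2,\qquad W:=\sin(\psi/2),
\]
where $\psi$ is the angle between $g_j$ and $y-\hmu_{\sigma(j)}$.
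The two events in \eqref{eq.ratio} are therefore $\{W\leq w_1\}$ and $\{W\leq w_2\}$, where $w_l:=((r_l^2-q^2)/(4D\lambda))^{1/2}$.
Since $r_2\leq D$, we have $w_2\leq1/\sqrt2$.
The density of $W$ is proportional to $\sin^{d-2}\psi/\cos(\psi/2)$, which increases for $\psi\in[0,\pi/2]$.
So the distribution function of $W$ is convex on $[0,1/\sqrt2]$ and vanishes at $0$, and the ratio of the two probabilities is at most $w_1/w_2$.
Finally, $r_2-q\leq s+\gamma/2\leq2s$, so
\[
\frac{w_1^2}{w_2^2}\leq\frac{r_1-q}{r_2-q}=1-\frac{\gamma/4}{r_2-q}\leq1-\frac\gamma{8s}.
\]
This proves \eqref{eq.ratio}.

Conditionally on the set $V\setminus C_a$, its points are independent, and by \eqref{eq.ratio}, each lies within $r_1$ of $y$ with probability at most $e^{-\gamma/(16s)}$.
Hence $\PP(\mathcal F_y)\leq\exp(-\frac\gamma{16s}\cdot\frac{sm}{50})=e^{-\gamma m/800}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.init}]
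Given the split, the $T$ candidates are independent of $\{g_j\}_{j\in B}$, so Lemma~\ref{lem.test} applies to each of them conditionally.
Given the split and the data, the trials are independent, so Lemma~\ref{lem.find} bounds the chance of missing a center.
Thus, except with probability at most
\begin{equation}
\label{eq.total}
2ke^{-\beta^2m/2}+\PP(\mathcal E^c)+ke^{-c_1\gamma^3T/k}+Te^{-\gamma m/800},
\end{equation}
the event $\mathcal E$ holds, every center has an accepted point within $\gamma/8$, and every accepted point is at distance less than $\gamma/2$ from some center.

Recall that $\log(k/\eps)\geq\log2$.
Choose $K_1$ so that the third term of \eqref{eq.total} is at most $\eps/4$.
Then $\log(4T/\eps)=O(\log(k/\eps)+\log(1/\gamma))$, whereas $\gamma m\geq K_2\gamma^{-1}\log(k/\eps)$.
So the fourth term is at most $\eps/4$ for large $K_2$.
By \eqref{eq.bad event} and $\gamma^2m\geq K_2\log(k/\eps)$, the same holds for each of the first two terms.

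On the remaining event, accepted points near the same center are less than $\gamma\leq1$ apart, while those near different centers are more than $\Delta-\gamma\geq2$ apart.
Exactly one point is therefore kept for each center, and after relabeling, $\err(\mu^0)<\gamma/2<\delta_k(\Delta)$.
Theorem~\ref{thm.radius}(a) gives $\sigma^1=\sigma$.
By (i), $\err(\mu^1)\leq\beta$, so the same theorem applies at every later step.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop.samples} and~\ref{prop.diameter}}
\label{sec.proof props}

\begin{proof}[Proof of Proposition~\ref{prop.samples}]
With indices modulo $3$, write $\mu_a:=\bar x_{C_a}=\hmu_a+e_a$ and $u_a:=(\hmu_{a+1}-\hmu_a)/\Delta$.
The vectors $\sqrt m\,e_a$ converge in distribution to independent $N(0,I/2)$ vectors.
With probability tending to $1$, every arc of length $m^{-1/2}$ on the unit circle contains a noise vector from every cluster.
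We may then choose $p_a\in C_a$ such that $g_{p_a}$ makes an angle of at most $m^{-1/2}$ with $\mu_{a+1}-\mu_a$.
By \eqref{eq.parts} and a first-order expansion of the norm,
\begin{align*}
\sum_a\langle x_{p_a},\mu_a-\mu_{a+1}\rangle
&=\sum_a\Big(\frac{\Delta^2}2+\Delta\langle u_a,e_{a+1}\rangle-\|\Delta u_a+e_{a+1}-e_a\|\Big)+O(1/m)\\
&=Y+O_{\PP}(\gamma+1/m),
\qquad\text{where}\quad Y:=\sum_a\langle u_a,e_a+e_{a+1}\rangle.
\end{align*}
The same construction for the reversed cycle gives $-Y+O_{\PP}(\gamma+1/m)$.
Since $u_{a-1}+u_a\neq0$, the variable $\sqrt m\,Y$ has a nondegenerate Gaussian limit, while $\sqrt m(\gamma+1/m)\to0$.
With probability tending to $1$, one of the two sums is therefore negative.
Moving the three chosen points along that cycle strictly lowers the cost.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.diameter}]
Put $w:=\hmu_1-\hmu_2$.
The differences $x_i-x_j$ with $i\in C_1$ and $j\in C_2$ lie within $2$ of $w$ and average to $w$, so one of them has norm at least $\Delta>2$.
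The diameter is thus attained between the clusters, and after relabeling, $u:=\mu_1^0-\mu_2^0$ satisfies $\|u\|\geq\Delta$ and $\|u-w\|\leq2$.
For all $i\in C_1$ and $j\in C_2$, it follows that
\[
\langle x_i-x_j,u\rangle\geq\langle w,u\rangle-2\|u\|\geq\frac{\|u\|^2+\Delta^2-4}2-2\|u\|\geq\Delta^2-2\Delta-2.
\]
This is positive when $\Delta>1+\sqrt3$.
BalLOT gives the label $1$ to the $m$ points with the largest values of $\langle x_i,u\rangle$, so $\sigma^1=\sigma$.
Appendix~\ref{sec.appendix} gives the examples for $\Delta<1+\sqrt3$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We found the exact one-step basin of BalLOT and showed that disjoint stochastic balls can be recovered for any number of clusters in any dimension.
Some questions remain.

\medskip
\noindent\textbf{Dimension three.}
For $k\geq3$ and large samples, the worst-case basin of the full iteration shrinks to a point as $\Delta\downarrow2$ in the plane, but not when $d\geq4$.
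Our arguments do not decide the case $d=3$.

\medskip
\noindent\textbf{Practical initialization.}
The constants in Theorem~\ref{thm.init} depend on the asymptotic Fact~\ref{fact.KL}, and we have not tested the scheme numerically.
It would be useful to have the same guarantee with modest constants.

\medskip
\noindent\textbf{Unequal cluster sizes.}
Lemma~\ref{lem.average} only uses that $\sigma$ and $\sigma^1$ give each label to the same number of points.
Theorems~\ref{thm.radius}(a) and~\ref{thm.rate}(a) therefore hold unchanged for unequal clusters, provided each centroid is prescribed the size of its planted cluster.
Is there a version of Theorem~\ref{thm.init} for unknown sizes?

\appendix

\section{Failure of the diameter initialization below $1+\sqrt3$}
\label{sec.appendix}

Fix $\Delta\in(2,1+\sqrt3)$, and choose $w,u_0\in\R^2$ with $\|w\|=\|u_0\|=\Delta$ and $\|u_0-w\|=2$.
Then $\langle w,u_0\rangle=\Delta^2-2>0$.
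The vector $z:=w-2u_0/\Delta$ satisfies
\[
\|z-w\|=2,\qquad
\langle z,u_0\rangle=\Delta^2-2\Delta-2<0,\qquad
\|z\|^2=\Delta^2-\frac{4(\Delta-2)(\Delta+1)}\Delta<\Delta^2.
\]
Moving $u_0$ slightly along the circle of radius $2$ about $w$ gives a vector $u$ with
\[
\|u\|>\Delta,\qquad\langle z,u\rangle<0<\langle w,u\rangle.
\]
Put $p:=(mw-u-z)/(m-2)$, which tends to $w$ as $m\to\infty$.
Fix $m$ so large that $\|p-w\|\leq2$, $\|p\|<\|u\|$ and $\langle p,u\rangle>0$.

Let the first cluster consist of $u/2$, $z/2$ and $m-2$ copies of $p/2$, and let the second cluster be its negative.
The centroids are $\pm w/2$, and each cluster lies in the unit ball about its centroid.
The points $\pm u/2$ have strictly larger norm than all the others, so they form the unique diameter pair.
Assigning each point $x$ according to the sign of $\langle x,u\rangle$ is balanced, and it sends every point to its unique nearest initial centroid.
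It is therefore the first BalLOT assignment.
It separates $u/2$ from $z/2$, so one-step recovery fails.

\end{document}
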